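# Online Resource Allocation under Arbitrary Joint Chance Constraints: Two Samples Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online resource allocation in which each of $n$ requests reveals only the probability law of its consumption of $m$ resources, and the final allocation must satisfy chance constraints. The existing guarantee is for Gaussian consumption and allows a violation as large as the safety margin itself. Here the laws are arbitrary laws on $\mathbb R_+^m$, there may be any number of individual or joint chance constraints, and no violation is allowed. First, we relax the problem to a compound Poisson problem with nonlinear prices. Next, we give an explicit primal-dual algorithm for i.i.d. requests. Then we prove the main theorem: for independent, non-identical requests in adversarial order, two samples per request suffice for regret $\tilde O(\sqrt{mn})$, whatever the number of constraints. Finally, lower bounds show that this rate is optimal up to logarithms. Without samples, the minimax regret for i.i.d. requests is $\tilde\Theta(m^{1/3}n^{2/3})$.

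## 1. Introduction

In the online resource allocation problem (RAP), $n$ requests compete for $m$ resources. Each request is rejected or served by one of $k$ schemes, and the choice is final. Consumption is often only predicted, so a scheme comes with a revenue and a probability law for its consumption vector. The decision maker wants high revenue while the capacities hold with prescribed probabilities.

The deterministic problem is well understood. Dual prices learned from past requests are nearly optimal [1], and online primal-dual (OPD) methods have regret $O(\sqrt n)$ for bounded i.i.d. input [2, 3]. For non-identical requests, Ghuge, Singla and Wang [4] obtain a $(1-\epsilon)$-approximation from one sample per request when budgets are large; see also [5–7]. These results concern linear constraints.

Chance constrained programming (CCP) with general laws has mostly been studied as an offline approximation problem. Li and Yuan [8] treat arbitrary laws by compound Poisson approximation, relaxing the capacity and the probability. De [9] keeps the capacity exact for special classes of laws. Cohen et al. [10] give constant-factor online algorithms for bin packing under a square-root form of the chance constraint.

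Chen et al. [11] brought chance constraints into the online RAP. For individual Gaussian constraints, bounded i.i.d. coefficients and capacities proportional to $n$, they prove that regret and violation are both $O(\sqrt n)$. The safety margin in their model is itself of order $\sqrt n$, so this does not control the probability of overflow. They reduce that probability by heuristic corrections. This leaves open how much revenue an online algorithm must give up for the chance constraints actually to hold. The question is hardest when the noise consumes a constant share of the capacity, is far from Gaussian, or is dependent across resources.

We answer it up to logarithmic factors, with no assumption on the consumption laws except nonnegativity. The contributions are the following.

1. We give a relaxation that loses $\tilde O(\sqrt{mn})$ revenue and can be learned from samples at the parametric rate, although its prices are infinite-dimensional (Propositions 1 and 2).
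2. For i.i.d. requests and $q$ constraints, an explicit OPD algorithm is always feasible and loses $\tilde O(\sqrt{qn})$ against the relaxation (Theorem 1).
3. For non-identical requests in adversarial order, and any family of joint chance constraints, two samples per request give exact feasibility and regret $\tilde O(\sqrt{mn})$ (Theorem 2). We know of no earlier sublinear bound for general laws, even for one constraint and a known i.i.d. distribution.
4. With $s$ historical samples of an unknown i.i.d. distribution, the minimax regret is, up to logarithms,
$$\mathcal R(n,m,s)=\sqrt{mn}+\min\{n\sqrt{m/s},\;m^{1/3}n^{2/3}\}$$
(Corollary 1 and Theorem 3).

The upper bounds rest on one inequality, Lemma 2. Informally, as information about a random vector $U\in[0,\infty]^m$ is revealed, the function $x\mapsto\mathbb P(x\not\le U)$ undergoes total squared relative change $\tilde O(m)$, measured uniformly in $x$.

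Several ideas are borrowed. The compound Poisson viewpoint is from [8]. Lemma 2 combines the chain-rule argument of correlation rounding [12] with an entropy bound for rarely active coordinates, of the kind used in sparsification [13, 14]. Algorithm 1 is related to the hybrid potentials of [15] and to potentials built on conditional success probabilities [16]. Correa and Cristi [17] used a fixed point to prove a prophet inequality. All proofs are in the appendix.

## 2. Model Description

This section states the CCP problem, relaxes it, and shows how the Gaussian model fits in.

### 2.1. CCP Problem

Request $t$ is a list $\xi_t=(c_{tl},\mu_{tl})_{l=1}^k$. Here $c_{tl}\in[0,1]$ is the revenue of scheme $l$, and $\mu_{tl}$ is the law of its consumption $a_{tl}\in\mathbb R_+^m$. Rejection is scheme $0$, with zero revenue and consumption. Given the requests, consumptions are independent across requests, and they are never observed. The coordinates of one consumption vector may be dependent and need not have finite moments.

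The offline problem is

$$R^*=\max_{l_1,\dots,l_n}\ \sum_{t=1}^n c_{tl_t}\qquad\text{s.t.}\quad \mathbb P\Big(\sum_{t=1}^n a_{tl_t}\le b_i\Big)\ge\eta_i\quad\forall i\in\mathcal I. \tag{1}$$

Here $b_i\in[0,\infty]^m$, vectors are compared coordinatewise, and the probability is over the consumptions only. A constraint is individual if $b_i$ has one finite coordinate, and joint if it has several. The family $\mathcal I$ may be infinite. For example, it may bound every quantile between 1% and 99% of every load. We assume $\gamma=\inf_i\eta_i(1-\eta_i)>0$.

An online algorithm knows $n$ and the constraints, and chooses $l_t$ when $\xi_t$ is revealed. It is *feasible* if its decisions satisfy all constraints of (1) in every run. If its revenue is $R$, its *regret* is $\mathbb E[R^*-R]$.

Throughout,
$$K=2nk/\gamma\ge 8n,\qquad \Lambda=\log K,$$
and $C$ denotes absolute constants. We assume $m\le n$, since the upper bounds are otherwise trivial. We set aside measurability questions, none of which arises when requests come from a countable set.

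### 2.2. Relaxed Problem

Write $\mu(g)=\int g\,d\mu$ and $\chi_u(x)=\mathbf 1\{x\not\le u\}$. For a finite measure $\nu$ on $\mathbb R_+^m$, let $\Pi(\nu)$ be the sum of the points of a Poisson process with intensity $\nu$.

A *plan* is a measure $\nu$ of mass at most $n$ such that
$$\mathbb P(\Pi(\nu)\le b_i)\ge\eta_i+1/K\qquad\forall i\in\mathcal I. \tag{2}$$

A *tariff* is a function $g=\int\chi_u\,d\omega(u)$, where $\omega$ is a measure on $[0,\infty]^m$ of mass at most $K^5$. A tariff charges a scheme its expected price $\mu_l(g)$. The request is left with the surplus
$$h_g(\xi)=\max_{0\le l\le k}\{c_l-\mu_l(g)\}\in[0,1].$$

For a distribution $P$ over requests, the relaxed problem is
$$V^*(P)=\sup_{\text{plans }\nu}V(\nu,P),\qquad V(\nu,P)=\inf_{\text{tariffs }g}\{\nu(g)+nP(h_g)\}\in[0,n]. \tag{3}$$

For a fixed plan, this is the dual, with bounded multipliers, of a linear program whose constraints are $\mathbb E\sum_t\mu_{tl_t}(\chi_u)\le\nu(\chi_u)$ for all $u$. All the nonconvexity of (1) lies in the choice of the plan.

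**Proposition 1.** *For every list of $n$ requests, with empirical distribution $\hat P$, we have $V^*(\hat P)\ge R^*-C\Lambda^2\sqrt{mn}$.*

Let $\Delta(P,Q)=\sup_g|P(h_g)-Q(h_g)|$, the supremum being over tariffs.

**Proposition 2.** *If $s\le n$ independent requests have empirical distribution $\hat P$ and average distribution $\bar P$, then $\mathbb E\,\Delta(\hat P,\bar P)\le C\Lambda^3\sqrt{m/s}$.*

Suppose that the $n$ real requests are independent, and that we hold $s\le n$ independent samples with the same average distribution $\bar P$. The *empirical plan* $\hat\nu$ solves (3), to within $1$, for the empirical distribution of the samples. Since $|V(\nu,P)-V(\nu,Q)|\le n\Delta(P,Q)$ for every $\nu$, the two propositions give
$$\mathbb E\,V(\hat\nu,\bar P)\ge\mathbb E R^*-C\Lambda^3 n\sqrt{m/s}. \tag{4}$$

### 2.3. Gaussian Problem

Our upper bounds also hold in the Gaussian model of [11], with nonnegative means and confidence levels at least $1/2$. Regard the $m$ means and $m$ variances of a scheme as a deterministic consumption in $\mathbb R_+^{2m}$. An allocation is feasible exactly when its total lies in a certain downward closed set $\mathcal B$.

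Call $\nu$ a plan if it is a plan for the single constraint $(b,\eta=1/2)$ for some $b\in\mathcal B$. Proposition 1 applies with $b$ equal to the total of the offline optimum, so (4) holds. Run the algorithms with the vector $b$ attached to the chosen plan. Their deterministic total is then at most $b$, and so lies in $\mathcal B$.

## 3. Solution Algorithms

Both algorithms turn a plan into a feasible allocation. The first is explicit and handles i.i.d. requests. The second handles the general case.

### 3.1. OPD Algorithm for i.i.d. Requests

Suppose there are $q\le n$ constraints. Algorithm 1 represents future demand by a compound Poisson reserve that is released over time. The dual price of a constraint is inversely proportional to its slack in probability. A scheme pays for the overflow probability that it adds.

> **Algorithm 1: OPD Algorithm with a Poisson Reserve**
>
> **Input:** a plan $\nu$. **Initialize:** $\tau=0$ and $\lambda=2\sqrt{n/q}$.
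>
> For $t=1,\dots,n$:
>
> 1. Add to $\tau$ an independent exponential variable of mean $1/n$. If $\tau>1$, reject all remaining requests.
> 2. With $H=\sum_{t'<t}a_{t'l_{t'}}+\Pi((1-\tau)\nu)$, a sum of independent terms, compute
> $$S_i=\mathbb P(H\le b_i)-\eta_i-\frac{1-\tau}{2K},\qquad p_i=\lambda/S_i .$$
> 3. Choose $l_t\in\{0,\dots,k\}$ to maximize
> $$c_{tl}-\sum_i p_i\,\mathbb P(H\le b_i,\ H+a_{tl}\not\le b_i).$$

**Theorem 1.** *Algorithm 1 is feasible. If the requests are i.i.d. with distribution $P$, then $\mathbb ER\ge V(\nu,P)-C\Lambda\sqrt{qn}$.*

The algorithm uses no information about $P$ beyond the plan. By (4), with $q\le m$ and the empirical plan of $s\le n$ samples, its regret is at most $C\Lambda^3n\sqrt{m/s}$.

### 3.2. Two-Sample Algorithm for General Requests

Now let $\mathcal I$ be arbitrary. The requests are independent and form $s$ known classes of equal size $B=n/s$. Requests in class $r$ have an unknown distribution $P_r$, and we hold two independent samples from each $P_r$. When $s=n$, every request has its own distribution. A request reveals its index on arrival. The order may be chosen by an adversary who sees all requests, all samples and the algorithm's random choices.

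Assume $m\le s$, as the bound below is otherwise trivial. Let $\nu$ be the empirical plan of the first samples, and let $\xi'=(\xi'_1,\dots,\xi'_s)$ be the second samples. Put
$$\zeta=K^{-7},\qquad T=7\Lambda,\qquad \epsilon=\sqrt{m/s},\qquad \nu_\epsilon=\nu/(1+\epsilon T).$$
We use auxiliary random variables, independent of the requests and decisions:
$$\rho=e^{-\tau}\text{ with }\tau\text{ uniform on }[0,T];\qquad Z_1,\dots,Z_n\text{ i.i.d. Bernoulli}(\rho)\text{ given }\rho. \tag{5}$$
Let $\Gamma$ be the finite grid of quantiles of $\nu$ given by Lemma 1. A list of decisions receives the score
$$J=\sum_tc_{tl_t}-K^4W,\qquad W=\mathbb E_{\rho,Z}\max_{u\in\Gamma}\Big\{\sum_tZ_t\,\mu_{tl_t}(\chi_u)-(\rho+\epsilon)\,\nu_\epsilon(\chi_u)\Big\}. \tag{6}$$
We have $W\ge0$, because $\Gamma$ contains $(\infty,\dots,\infty)$. A small $W$ means that random subsets of the served requests stay within their share of the plan.

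The score depends continuously on the finitely many numbers $c_{tl},\mu_{tl}(\chi_u)\in[0,1]$, $u\in\Gamma$. We can therefore split the set of possible requests into finitely many cells with two properties. Moving requests within their cells changes $J$ by at most $1$. It also changes $h_g$ by at most $1/n$, for every tariff supported on $\Gamma$.

A *rule* assigns a scheme to each combination of an index $t$, a cell for $\xi_t$, and cells for $\xi'$. There are finitely many rules. With $\bar P=s^{-1}\sum_rP_r$, consider the zero-sum game
$$\max_{\text{mixtures of rules}}\ \inf_{P_1,\dots,P_s}\ \{\mathbb EJ-V(\nu,\bar P)\}. \tag{7}$$

> **Algorithm 2: Two-Sample Algorithm**
>
> 1. Compute the empirical plan $\nu$ from the first samples.
> 2. Draw a rule from an optimal mixture in (7).
> 3. When request $t$ arrives, let the rule propose a scheme. Use it if the allocation so far, with this scheme added, satisfies the constraints of (1). Otherwise reject the request.

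**Theorem 2.** *For every family of constraints and every arrival order, Algorithm 2 is feasible and*
$$\mathbb E[R^*-R]\le C\Lambda^3\,n\sqrt{m/s}.$$
*In particular, two samples from each of $n$ arbitrary request distributions give regret at most $C\sqrt{mn}\,\log^3(2nk/\gamma)$.*

This is a statement about information, and we do not claim that (3) or (7) can be solved efficiently. When the requests are i.i.d., the earliest ones can serve as samples.

**Corollary 1.** *Given $s\ge0$ samples of an unknown i.i.d. request distribution, some feasible algorithm has regret at most $C\Lambda^3\mathcal R(n,m,s)$.*

## 4. Lower Bounds

The upper bounds are tight up to the factor $\Lambda^3$, already for individual constraints at a fixed confidence level.

**Theorem 3.** *There are absolute constants $c_0,N_0>0$ with the following property. Let $\eta\in(1/2,1)$, $n\ge N_0m$, $s\ge0$ and $k=2$. Give each resource capacity $1$ and an individual chance constraint of level $\eta$. Then every feasible algorithm with $s$ samples has regret at least $c_0\mathcal R(n,m,s)$ for some i.i.d. distribution. The bound $c_0\sqrt{mn}$ holds even if the distribution is known. The same statements hold in the Gaussian model.*

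In the hard instances, a resource can be devoted to either of two schemes, but mixing them wastes capacity. The algorithm must therefore commit before it knows which scheme pays more. In the Gaussian instance the safety margin can take up the whole capacity, a regime excluded by the assumptions of [11].

## 5. Conclusion

With two samples per request, any family of joint chance constraints on nonnegative consumptions can be met exactly at a cost of $\tilde O(\sqrt{mn})$. Neither the shape of the consumption laws nor the number of constraints affects this bound. Without samples, the optimal rate for i.i.d. requests rises to $m^{1/3}n^{2/3}$. We do not know whether one sample per request suffices, or whether the rule in Algorithm 2 can be computed efficiently from a plan.

## Appendix A. Three Lemmas

We keep $\zeta=K^{-7}$ and $T=7\Lambda$, so that $e^{-T}=\zeta$. A *grid* is a product $\Gamma=\prod_{j=1}^m\Gamma_j$ with $\{0,\infty\}\subseteq\Gamma_j\subset[0,\infty]$ and $|\Gamma_j|\le K^9$. Let $\underline u$ denote $u$ rounded down to the grid, so that $\chi_{\underline u}\ge\chi_u$.

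**Lemma 1.** *Every measure $\nu$ of mass at most $K$ has a grid such that $\nu(\chi_{\underline u})\le\nu(\chi_u)+\zeta$ for all $u$.*

*Proof.* For $p=1,\dots,\lceil mK/\zeta\rceil$, put into $\Gamma_j$ the least $v\ge0$ with $\nu\{x_j>v\}\le p\zeta/m$. Then $\nu\{\underline u_j<x_j\le u_j\}\le\zeta/m$ for every $u$. Sum over $j$. ∎

Given a random grid point $U$, put $g=\mathbb E\chi_U$. For nonnegative functions $f,f'$ on $\mathbb R_+^m$, define
$$D(f,f')=\sup_x\frac{\big(\sqrt{f(x)}-\sqrt{f'(x)}\big)^2}{g(x)+\zeta}.$$
We use three properties of $D$.

- $\sqrt D$ satisfies the triangle inequality.
- $D$ is jointly convex. Hence $\mathbb ED$ does not increase when the same conditional expectation is applied to both arguments.
- If $\kappa=D(f,f')$ and $0<w<1$, Cauchy–Schwarz gives
$$f\le\frac{f'}{w}+\frac{\kappa\,(g+\zeta)}{1-w}. \tag{8}$$

**Lemma 2.** *There is a number $d\le Cm\Lambda^2$ with the following property. Let $U$ be a random grid point and $\rho\in[0,1]$ a random variable, with any joint law.*

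*(a) For every finite filtration $(\mathcal F_t)$,*
$$\sum_t\mathbb E\,D\big(\mathbb E[\rho\chi_U\mid\mathcal F_t],\ \mathbb E[\rho\chi_U\mid\mathcal F_{t-1}]\big)\le d.$$

*(b) Suppose that $\rho$ is $\mathcal F$-measurable and that, given $\mathcal F$, finitely many variables $Z_t$ are i.i.d. Bernoulli$(\rho)$. The point $U$ may depend on them. Then*
$$\sum_t\mathbb E\,D\big(\mathbb E[Z_t\chi_U\mid\mathcal F],\ \mathbb E[\rho\chi_U\mid\mathcal F]\big)\le d.$$

*Proof.* (a) First take $\rho=1$, and write $g_t=\mathbb E[\chi_U\mid\mathcal F_t]$. Let $\alpha$ range over $1,\frac12,\frac14,\dots$, ending with the first value that is at most $\zeta$. There are $O(\Lambda)$ such levels.

Call $v\in\Gamma_j$ *$\alpha$-rare* if $\mathbb P(U_j\le v)\le\alpha$. Let $Y^\alpha_j=U_j$ if $U_j$ is $\alpha$-rare, and $Y_j^\alpha=*$ otherwise. Then $\mathbb P(Y_j^\alpha\ne*)\le\alpha$, so the entropy of the vector $Y^\alpha$ satisfies
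$$H(Y^\alpha)\le m\alpha\log(eK^9/\alpha)\le Cm\alpha\Lambda .$$

Fix $x$, and take the least level $\alpha\ge g(x)$. Then $g(x)+\zeta\ge\alpha/2$. Every $v\in\Gamma_j$ with $v<x_j$ is $\alpha$-rare, because $\mathbb P(U_j\le v)\le g(x)$. Hence $Y^\alpha$ determines the event $\{x\not\le U\}$.

Let $\mathrm{KL}_t^\alpha$ be the relative entropy of the law of $Y^\alpha$ given $\mathcal F_t$ with respect to its law given $\mathcal F_{t-1}$. If two laws give an event probabilities $p$ and $p'$, their relative entropy is at least $(\sqrt p-\sqrt{p'})^2$. Therefore
$$D(g_t,g_{t-1})\le\sum_\alpha\frac2\alpha\,\mathrm{KL}_t^\alpha .$$
Since $\mathbb E\,\mathrm{KL}_t^\alpha=H(Y^\alpha\mid\mathcal F_{t-1})-H(Y^\alpha\mid\mathcal F_t)$, the sum over $t$ telescopes. The total is at most $\sum_\alpha2H(Y^\alpha)/\alpha\le Cm\Lambda^2$.

For general $\rho$, replace $U$ by $(\infty,\dots,\infty)$ whenever an independent uniform variable on $[0,1]$ exceeds $\rho$. This turns $g_t$ into $\mathbb E[\rho\chi_U\mid\mathcal F_t]$. It decreases $g$, so the bound for the new point implies the stated one.

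(b) Let $\mathcal F_t$ be generated by $\mathcal F,Z_1,\dots,Z_t$, and let $g_t=\mathbb E[\chi_U\mid\mathcal F_t]$. We have $D(Z_tg_t,Z_tg_{t-1})\le D(g_t,g_{t-1})$. Moreover
$$\mathbb E[Z_tg_t\mid\mathcal F]=\mathbb E[Z_t\chi_U\mid\mathcal F],\qquad \mathbb E[Z_tg_{t-1}\mid\mathcal F]=\mathbb E[\rho\chi_U\mid\mathcal F].$$
Apply convexity, and then (a) with weight $1$. ∎

The next lemma compares an independent sum with a compound Poisson vector, for all capacities at once.

**Lemma 3.** *Let $a_t\sim\mu_t$, $t\le n$, be independent. Let $\nu$ be a finite measure and $v:[0,1]\to\mathbb R_+$ a continuous function. With $(\rho,Z)$ as in (5), put*
$$\bar v=\int_0^Tv(e^{-\tau})\,d\tau,\qquad X(u)=\sum_tZ_t\,\mu_t(\chi_u)-v(\rho)\,\nu(\chi_u).$$
*Then for every $b\in[0,\infty]^m$,*
$$T\,\mathbb E\inf_uX(u)\ \le\ \mathbb P\Big(\sum_ta_t\not\le b\Big)-\mathbb P\big(\Pi(\bar v\nu)\not\le b\big)\ \le\ T\,\mathbb E\sup_uX(u)+n\zeta .$$

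*Proof.* Condition on $\tau$, and form the independent sum
$$H=\sum_t(1-Z_t)a_t+\Pi\Big(\nu\int_\tau^Tv(e^{-y})\,dy\Big).$$
Let $\varphi(\tau)=\mathbb P(H\not\le b\mid\tau)$. Put $U=b-H$ if $H\le b$, and $U=(\infty,\dots,\infty)$ otherwise. Adding $x$ to $H$ creates a new overflow exactly when $\chi_U(x)=1$.

The overflow probability is affine in the probability $1-e^{-\tau}$ that term $t$ is present, with slope $\mathbb E[\mu_t(\chi_U)\mid\tau,Z_t=0]$. Its derivative with respect to the multiplier of $\nu$ is $\mathbb E[\nu(\chi_U)\mid\tau]$. Hence $\varphi'(\tau)=\mathbb E[X(U)\mid\tau]$.

Integrate over $[0,T]$. At one end, $\varphi(0)=\mathbb P(\Pi(\bar v\nu)\not\le b)$. At the other, $0\le\mathbb P(\sum_ta_t\not\le b)-\varphi(T)\le ne^{-T}$. ∎

## Appendix B. Proof of Proposition 1

Let $(c_t,\mu_t)$ be the schemes of an optimal solution. Let $\Gamma$ be the grid of $\sum_t\mu_t$, let $\epsilon=\sqrt{m/n}$, and take $(\rho,Z)$ as in (5).

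**Step 1: weights.** We claim that some $w\in[0,1]^n$ with $\sum_t(1-w_t)\le d/\epsilon$ satisfies
$$\mathbb E\max_{u\in\Gamma}\sum_t\big((\rho-\epsilon)w_t-Z_t\big)\mu_t(\chi_u)\le n\zeta. \tag{9}$$
The expectation is the largest payoff of an opponent who picks a random grid point $U$ after seeing $(\rho,Z)$. That payoff is affine in $w$ and in the opponent's strategy, and the allowed $w$ form a compact convex set. By the minimax theorem, it suffices to find $w$ for each fixed strategy.

Put $f=\mathbb E[\rho\chi_U]$, $f_t=\mathbb E[Z_t\chi_U]$ and $\kappa_t=D(f,f_t)$. Lemma 2(b) and convexity give $\sum_t\kappa_t\le d$. So $w_t=(1-\kappa_t/\epsilon)^+$ is allowed. By (8),
$$w_t(f-\epsilon g)-f_t\le\epsilon\zeta,$$
the cases $w_t\in\{0,1\}$ being immediate. Integrating against $\mu_t$ and summing bounds the payoff by $n\zeta$. This proves (9).

**Step 2: comparison.** Let $\nu_0=\sum_tw_t\mu_t$ and $v(\rho)=(\rho-\epsilon)^+$, so that $1-\zeta-\epsilon T\le\bar v\le1$. Replacing $\rho-\epsilon$ by $v(\rho)$ does not change the maximum in (9), since both maxima are $0$ when $\rho\le\epsilon$. Allowing points $u$ off the grid adds at most $\zeta$. Lemma 3 now gives
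$$\mathbb P(\Pi(\bar v\nu_0)\not\le b_i)\le1-\eta_i+T(n+1)\zeta\qquad\forall i.$$

**Step 3: slack.** Fix $i$, and let $p(\theta)=\mathbb P(\Pi(\theta\bar v\nu_0)\not\le b_i)$. The Poincaré inequality for a Poisson process $\mathcal N$ with intensity $\nu'$ [18, Theorem 18.7] states that, for square-integrable $F$,
$$\operatorname{Var}F(\mathcal N)\le\int\mathbb E\big(F(\mathcal N+\delta_x)-F(\mathcal N)\big)^2d\nu'(x).$$
For the overflow indicator it reads $p(1-p)\le\theta p'$. Thus $p/(\theta(1-p))$ is nondecreasing in $\theta$, which implies
$$p(1-1/n)\le p(1)-p(1)(1-p(1))/n .$$
The right side is a nondecreasing, $2$-Lipschitz function of $p(1)$. It is therefore at most
$$1-\eta_i-\gamma/n+2T(n+1)\zeta\le1-\eta_i-1/K.$$
Hence $\nu=\sum_tw_t'\mu_t$ is a plan, where $w'_t=(1-1/n)\bar vw_t\in[0,1]$.

**Step 4: value.** For every tariff $g$,
$$\nu(g)+\sum_th_g(\xi_t)\ge\sum_tw_t'\big(\mu_t(g)+h_g(\xi_t)\big)\ge\sum_tw_t'c_t\ge R^*-\sum_t(1-w_t').$$
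The last sum is at most $1+n(\zeta+\epsilon T)+d/\epsilon\le C\Lambda^2\sqrt{mn}$. ∎

## Appendix C. Proof of Proposition 2

Fix the sample. Consider the functions $\mu\mapsto\min\{1,\mu(g)\}$, indexed by tariffs, on the at most $sk\le K$ laws that occur in it.

Suppose $\mu_1,\dots,\mu_F$ are $\beta$-shattered, where $1/(4n)\le\beta\le1/2$. This means that there are levels $y_i$ and tariffs $g_z$, $z\in\{0,1\}^F$, such that $\min\{1,\mu_i(g_z)\}$ is at least $y_i+\beta$ if $z_i=0$, and at most $y_i-\beta$ if $z_i=1$. Necessarily $0\le y_i\le1$.

Put $M=K^5$. Take $Z$ uniform on $\{0,1\}^F$, and choose $U$ with $M\,\mathbb E[\chi_U\mid Z]=g_Z$, placing unused mass at $(\infty,\dots,\infty)$. Round $U$ down to the grid of $\sum_i\mu_i$. This raises each $M\mu_i(\chi_U)$ by at most $M\zeta\le\beta$. Define
$$A_i=M\,\mathbb E[\mu_i(\chi_U)\mid Z_i=1],\qquad \bar A_i=M\,\mathbb E\,\mu_i(\chi_U).$$
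Then $A_i\le y_i\le1$, and $\bar A_i\ge A_i+\beta/2\ge(1+\beta/2)A_i$.

Let $\kappa_i=D(\mathbb E[Z_i\chi_U],\tfrac12\mathbb E\chi_U)$. Integrating the definition of $\kappa_i$ against $M\mu_i$ and using convexity gives
$$\tfrac12\Big(\sqrt{\bar A_i}-\sqrt{A_i}\Big)^2\le\kappa_i(\bar A_i+M\zeta)\le3\kappa_i\bar A_i .$$
So $\kappa_i\ge\beta^2/216$. Lemma 2(b), with $\rho=1/2$, yields $F\le216\,d/\beta^2$.

We now use the covering bound of [19]. A class of $[0,1]$-valued functions on $N$ points, which $(\beta/4)$-shatters at most $F$ of them, has a sup-norm $\beta$-cover of log-size at most $C(F+1)\log^2(2N/\beta)$. For $1/n\le\beta\le1$, our class thus has a cover of log-size at most $Cm\Lambda^4/\beta^2$.

The same bound holds for the vectors $(h_g(\xi_t))_{t\le s}$, because $h_g(\xi)=\max_{0\le l\le k}\{c_l-\min(1,\mu_l(g))\}$. Symmetrization, which requires only independence, and Dudley's entropy integral give
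$$\mathbb E\,\Delta(\hat P,\bar P)\le\frac Cn+\frac C{\sqrt s}\int_{1/n}^1\frac{\sqrt m\,\Lambda^2}{\beta}\,d\beta\le C\Lambda^3\sqrt{m/s}.\qquad∎$$

## Appendix D. Proof of Theorem 1

The clock makes requests arrive as a Poisson process of rate $n$ on $[0,1]$. If there are more than $n$ arrivals, imagine further i.i.d. requests. They add at most $\sqrt n$ to the expected revenue.

Define $H$, $S_i$ and $p_i$ at all times $\tau$, and put
$$g_\tau(x)=\sum_ip_i\,\mathbb P(H\le b_i,\ H+x\not\le b_i),\qquad\Psi=\lambda\sum_i\log S_i\le0 .$$
Initially $S_i\ge1/(2K)$, by (2). Between arrivals,
$$\frac{dS_i}{d\tau}=\int\mathbb P(H\le b_i,\ H+x\not\le b_i)\,d\nu(x)+\frac1{2K},$$
so $d\Psi/d\tau\ge\nu(g_\tau)$.

At an arrival $\xi$, the chosen scheme $(c,\mu)$ multiplies $S_i$ by $1-z_i$, where $z_i\ge0$ and $\lambda\sum_iz_i=\mu(g_\tau)\le c\le1$. Since $\lambda\ge2$, each $S_i$ stays positive. The reserve is nonnegative, so this proves feasibility.

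Using $\log(1-z)\ge-z-z^2$ on $[0,1/2]$, the revenue plus the jump of $\Psi$ is at least $h_{g_\tau}(\xi)-1/\lambda$. Summing over arrivals and taking expectations gives
$$\mathbb ER\ge\int_0^1\mathbb E\big[\nu(g_\tau)+nP(h_{g_\tau})\big]d\tau-\frac n\lambda-\lambda q\log(2K)-\sqrt n .$$

With probability at least $1-1/n$, no request arrives in $(\tau-n^{-2},\tau]$. In that case every $S_i\ge1/(2Kn^2)$. Then $\sum_ip_i\le4Kn^3\le K^5$, so $g_\tau$ is a tariff. The integrand is therefore at least $(1-1/n)V(\nu,P)\ge V(\nu,P)-1$. Substitute $\lambda=2\sqrt{n/q}$. ∎

## Appendix E. Proofs of Theorem 2 and Corollary 1

Algorithm 2 is feasible by construction. Fix the plan $\nu$. We show that $R\ge J$, where $J$ is the score of the proposals, and that the game (7) has value at least $-C\Lambda^3n\epsilon$. Together with (4), this proves Theorem 2.

**Step 1: the score bounds the revenue.** Apply Lemma 3 to the proposed schemes, with the measure $\nu_\epsilon$ and $v(\rho)=\rho+\epsilon$. Then $\bar v\nu_\epsilon\le\nu$, and allowing points off the grid adds at most $2\zeta$. By (2), the proposals overflow $b_i$ with probability at most
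$$1-\eta_i-1/K+T(W+2\zeta)+n\zeta .$$
If $W\le K^{-3}$, this is at most $1-\eta_i$ for every $i$. Every subset of the proposals is then feasible, so all are accepted in any order, and $R\ge J$. If $W>K^{-3}$, then $J\le n-K<0\le R$.

**Step 2: reduction to a prior.** There are finitely many rules, and the payoffs are bounded. By the minimax theorem, it suffices to find a good mixture against each finitely supported prior on $\mathbf P=(P_1,\dots,P_s)$.

We may assume that the prior is exchangeable. Indeed, a mixture can begin by relabeling the classes uniformly at random, and $J$ and $\bar P$ are invariant under relabeling.

In Steps 2–4, every request and sample is replaced by a fixed representative of its cell. This changes $J$ by at most $1$.

Let $r=r(t)$ be the class of request $t$, and let $I_t=(\xi'_{<r},\xi_t)$. We consider policies $\pi$ that draw $l_t$ from a distribution $\pi_t(\cdot\mid I_t)$, using independent coins for different $t$. Each such policy is a mixture of rules. Only values of $I_t$ with positive probability matter, and these do not depend on $\pi$.

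Let $U$ be the maximizer in (6), with ties broken in a fixed order. It is a function of the requests, the decisions and $(\rho,Z)$. Under a policy $\pi$, define
$$g=\mathbb E\chi_U,\qquad F=\rho\chi_U,\qquad f_r=\mathbb E[F\mid\xi'_{<r}],\qquad\psi_r=\mathbb E[F\mid\mathbf P,\xi'_{<r}].$$
Also define
$$\phi_t(I,l)=\mathbb E[Z_t\chi_U\mid I_t=I,\ l_t=l],\qquad\kappa_t(I,l)=D\big(\phi_t(I,l),f_r\big).$$
Here $\phi_t(I,l)$ is computed by forcing $l_t=l$ and leaving the other decisions unchanged. It is thus defined even when $\pi_t(l\mid I)=0$. All these quantities are continuous in $\pi$.

**Step 3: a single request says little about $U$.** We claim that every policy satisfies
$$\sum_t\mathbb E\,\kappa_t(I_t,l_t)\le18Bd. \tag{10}$$
We pass from $\phi_t$ to $f_r$ through three links:
$$\phi_t(I_t,l_t)\ \longrightarrow\ \mathbb E[F\mid I_t,l_t]\ \longrightarrow\ \mathbb E[\psi_r\mid I_t]\ \longrightarrow\ f_r .$$

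*First link.* Apply Lemma 2(b) with $\mathcal F$ generated by $\mathbf P$, $\rho$, and all requests, samples and decisions. Then condition the $t$-th term on $(I_t,l_t)$. The sum over $t$ of $\mathbb ED$ across this link is at most $d$.

*Second link.* Let $\mathcal A_t$ be generated by $\mathbf P$, $\xi'$ and $(\xi_{t'},l_{t'})_{t'\le t}$, and put $F_t=\mathbb E[F\mid\mathcal A_t]$. Clearly $\mathbb E[F_t\mid I_t,l_t]=\mathbb E[F\mid I_t,l_t]$.

Given $(\mathbf P,\xi'_{<r})$, the pair $(\xi_t,l_t)$ is independent of $\mathcal A_{t-1}$. Hence $\mathbb E[F_{t-1}\mid\mathbf P,I_t,l_t]=\psi_r$. Given $I_t$, the decision $l_t$ is independent of $\mathbf P$. Hence $\mathbb E[F_{t-1}\mid I_t,l_t]=\mathbb E[\psi_r\mid I_t]$. By convexity and Lemma 2(a), this link also contributes at most $d$.

*Third link.* The pairs $(\mathbf P,I_t)$ and $(\mathbf P,\xi'_{\le r})$ have the same law, and $\mathbb E[\psi_{r+1}\mid\xi'_{\le r}]=f_{r+1}$. Therefore
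$$\mathbb ED\big(\mathbb E[\psi_r\mid I_t],f_r\big)=\mathbb ED\big(\mathbb E[\psi_r\mid\xi'_{\le r}],f_r\big)\le2\,\mathbb ED(\psi_r,\psi_{r+1})+2\,\mathbb ED(f_{r+1},f_r).$$
Lemma 2(a) applies to both $(\psi_r)$ and $(f_r)$. Each class has $B$ requests, so this link contributes at most $4Bd$.

The triangle inequality bounds the left side of (10) by $3(d+d+4Bd)\le18Bd$.

**Step 4: a fixed point.** Given $\pi$, define
$$G_r=K^4(f_r+\epsilon g),\qquad w_t(I,l)=\frac{\epsilon}{\epsilon+\kappa_t(I,l)} .$$
The function $G_r$ is a tariff supported on $\Gamma$, and it is determined by $\xi'_{<r}$.

Call $\pi'$ a *response* to $\pi$ if $\pi'_t(l\mid I)=\sigma_t(l\mid I)\,w_t(I,l)$ for all $l\ge1$, with the remaining probability on rejection. Here $\sigma_t(\cdot\mid I)$ is any distribution on the maximizers of $c_{tl}-\mu_{tl}(G_r)$ over $0\le l\le k$.

The policies form a finite product of simplices. The response correspondence has nonempty convex values, and it has a closed graph by continuity. By Kakutani's theorem, some $\pi$ is a response to itself. We use this policy, and write $\sigma_l,w_l,\kappa_l$ for the values at $(t,I_t)$.

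Since $1-w_l=w_l\kappa_l/\epsilon$,
$$\mathbb E[c_{tl_t}\mid I_t]\ge\sum_l\sigma_lc_{tl}-\frac1\epsilon\,\mathbb E[\kappa_t(I_t,l_t)\mid I_t].$$
By (8), $w_l\,\phi_t(I_t,l)\le f_r+\epsilon(g+\zeta)$; this is immediate if $\kappa_l=0$. Rejection consumes nothing, so
$$K^4\,\mathbb E[Z_t\mu_{tl_t}(\chi_U)\mid I_t]=K^4\sum_{l\ge1}\sigma_lw_l\,\mu_{tl}(\phi_t(I_t,l))\le\sum_l\sigma_l\,\mu_{tl}(G_r)+K^{-3}.$$
Finally, for every $r$,
$$K^4\,\mathbb E[(\rho+\epsilon)\nu_\epsilon(\chi_U)]=\mathbb E\,\nu_\epsilon(G_r).$$
Substituting these three relations and (10) into (6) gives
$$\mathbb EJ\ge\sum_t\mathbb E\Big[h_{G_{r(t)}}(\xi_t)+\frac1n\,\nu_\epsilon(G_{r(t)})\Big]-\frac{18Bd}{\epsilon}-1 . \tag{11}$$

**Step 5: the value of the game.** Return from representatives to actual requests, which costs at most $2$ in (11). Let $\bar P_{\ge r}$ be the average of $P_r,\dots,P_s$. Given $\xi'_{<r}$, these distributions are exchangeable. So for $t$ in class $r$,
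$$\mathbb E\,h_{G_r}(\xi_t)=\mathbb E\,\bar P_{\ge r}(h_{G_r})\ge\mathbb E\,\bar P(h_{G_r})-\mathbb E\,\Delta(\bar P_{\ge r},\bar P).$$

By exchangeability, the last expectation is unchanged if $\bar P_{\ge r}$ is replaced by the average $\bar P_S$ over an independent uniform set $S$ of $p=s-r+1$ classes. Fix $\mathbf P$ and generate $S$ as follows. Draw $p$ classes uniformly with replacement, and draw a fresh request for each draw. Then complete the drawn classes at random to a set of size $p$.

The fresh requests are i.i.d. with distribution $\bar P$. Given $S$, each has distribution $\bar P_S$. Jensen's inequality and Proposition 2 give $\mathbb E\,\Delta(\bar P_S,\bar P)\le C\Lambda^3\sqrt{m/p}$.

Summed over all requests, these errors are at most $C\Lambda^3B\sqrt{ms}=C\Lambda^3n\epsilon$. Also $Bd/\epsilon\le C\Lambda^2n\epsilon$, and
$$\nu_\epsilon(G_r)+n\bar P(h_{G_r})\ge\frac{V(\nu,\bar P)}{1+\epsilon T}\ge V(\nu,\bar P)-\epsilon Tn .$$
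Thus (11) yields $\mathbb E[J-V(\nu,\bar P)]\ge-C\Lambda^3n\epsilon$, as required. ∎

*Proof of Corollary 1.* Deleting a request lowers $R^*$ by at most $1$. Let $s_0=\lceil m^{1/3}n^{2/3}\rceil$. The claim is trivial unless $2\le s_0\le n/2$.

If $s<s_0$, reject the first $s_0$ requests and use them as samples. We now have at least $s'=\max\{s,s_0\}$ samples, and $n'\le n$ requests remain. Put $B=\lceil n'/\lfloor s'/2\rfloor\rceil$. Reject fewer than $B$ further requests, so that the rest form classes of size $B$. There are two samples for each class, and Theorem 2 bounds the remaining regret by $C\Lambda^3\sqrt{mnB}$. Since $B\le\min\{n,1+3n/s'\}$, the total is at most $C\Lambda^3\mathcal R(n,m,s)$. ∎

## Appendix F. Proof of Theorem 3

**The instances.** Let $N=\lfloor n/m\rfloor$. Each request uses one uniformly random resource $j$. It carries a sign $\sigma\in\{\pm1\}$ with mean $\theta_j\epsilon$, where $\theta\in\{\pm1\}^m$. Its two schemes, called $+$ and $-$, earn $(15+\sigma)/16$ and $(15-\sigma)/16$.

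Suppose a resource serves $x$ requests by scheme $+$ and $y$ by scheme $-$. We choose the consumption laws so that
$$(N,0)\text{ and }(0,N)\text{ are feasible, and feasibility implies }x+y+\tfrac12\min\{x,y\}\le N. \tag{12}$$

*Nonnegative laws.* Scheme $+$ consumes $1/n$ with probability $\eta^{1/N}$, and $2$ otherwise. Scheme $-$ consumes a Poisson amount with mean $a/N$, where $e^{-a}(1+a)=\eta$. Since $\eta>1/2$, we have $a<2$, and so $\log(1/\eta)=a-\log(1+a)\le a/2$. If $x=0$, feasibility means $y\le N$. If $x\ge1$, it means $\eta^{x/N}e^{-ay/N}\ge\eta$, which implies $x+2y\le N$. This gives (12).

*Gaussian laws.* Scheme $+$ has mean $1/N$ and variance $0$. Scheme $-$ has mean $0$ and variance $1/(N\Phi^{-1}(\eta)^2)$, where $\Phi$ is the standard normal distribution function. With $v=\sqrt{y/N}$, feasibility means $x/N+v\le1$. Then $N-x-y\ge Nv(1-v)$. This is at least $x/2$ if $v\ge1/2$, and at least $y$ otherwise. Again (12) holds.

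**Regret on one resource.** The problem separates over resources. Let $r_j$ be the offline revenue minus the online revenue on resource $j$. Feasibility gives $r_j\ge0$ in every run.

Let $n_j$ be the number of requests for $j$, let $\Sigma$ be the sum of their signs, and put $w=|n_j-N|$. By (12), the offline revenue is at least $(15n_j+|\Sigma|)/16-w$.

Let $\beta\in\{\pm1\}$ be the scheme that the algorithm uses more often on $j$. Suppose it uses the other scheme $y$ times and rejects $z$ requests. Its revenue is at most $(15n_j+\beta\Sigma)/16+y/8-7z/8$. By (12), $y\le2(z+w)$. Hence
$$r_j\ge\tfrac18\big[(-\beta\Sigma)^++y+z\big]-2w .$$

Fix a time $n'$. Let $n_j'$ be the number of requests for $j$ up to that time, and let $\hat\beta$ be the scheme used more often on them. If $\hat\beta\ne\beta$, then $y+z\ge n_j'/2$. Thus in every run,
$$r_j\ge\tfrac18\min\{n_j'/2,\ (-\hat\beta\Sigma)^+\}-2w. \tag{13}$$

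**Known distribution.** Take $\epsilon=0$ and $n'=\lfloor n/2\rfloor$. Split $\Sigma=\Sigma'+\Sigma''$ at time $n'$. For large $N$, Chebyshev's inequality shows that with probability at least $1/2$,
$$w\le4\sqrt N,\qquad|\Sigma'|\le4\sqrt N,\qquad\min\{n'_j,\ n_j-n'_j\}\ge N/3 .$$
Condition on the resources of all requests and on the history up to time $n'$. On the event above, $\Sigma''$ is a sum of at least $N/3$ fair signs. By the central limit theorem, $-\hat\beta\Sigma''\ge100\sqrt N$ with probability at least an absolute positive constant, once $N_0$ is large.

In that case (13) gives $r_j\ge4\sqrt N$. Since $r_j\ge0$ always, summing over $j$ gives regret $\Omega(\sqrt{mn})$.

**Unknown distribution.** Take
$$\epsilon=\tfrac14\min\{\sqrt{m/s},\ (m/n)^{1/3}\},\qquad n'=\lceil\epsilon n\rceil .$$
It remains to prove regret $\Omega(\epsilon n)$. If $\epsilon\sqrt N\le C_1$, for a large absolute constant $C_1$, this follows from the previous bound. Assume otherwise, and draw $\theta$ uniformly.

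The choice $\hat\beta$ depends on at most $s+n'$ requests. Flipping $\theta_j$ changes their law by relative entropy at most $3\epsilon^2(s+n')/m\le1/2$. By Pinsker's inequality, $\mathbb P(\hat\beta\ne\theta_j)\ge1/4$.

For $C_1$ large, Chebyshev's inequality shows that with probability at least $7/8$,
$$n_j'\ge\epsilon N/2,\qquad\theta_j\Sigma\ge\epsilon N/2,\qquad w\le\epsilon N/128 .$$
Both events hold with probability at least $1/8$, and then (13) gives $r_j\ge\epsilon N/64$. Summing over $j$, the regret averaged over $\theta$ is $\Omega(\epsilon n)$. Some $\theta$ attains at least this average. ∎
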